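\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vA}{\boldsymbol{A}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\gap}{\varepsilon_{\mathrm{gap}}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
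\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem*{plainremark}{Remark}
\newenvironment{remark}{\begin{plainremark}}{\hfill$\Diamond$\end{plainremark}}

\begin{document}

\title{A Short Convergence Proof for Reachability-Augmented Dual Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reachability-augmented dual dynamic programming (RDDP) is a cutting-plane method for optimal path parameterization, introduced by Wang, Yan, Hu, and Li. They proved that it converges to the global optimum of convex problems, and deduced Karush-Kuhn-Tucker (KKT) convergence for non-convex problems. Their argument compares nearby trajectories, so it rests on a uniform Lipschitz estimate for the optimal values of all stage subproblems. This paper gives a simpler proof, which compares nearby cut models at one and the same trajectory. The optimality gap of any loop is at most twice the uniform distance between its cut models and those of any later loop, and the pigeonhole principle then forces the gap to zero. The proof uses no value function, no continuity of the subproblem values, and no monotonicity of the models. Convexity and regularity of the control bounds serve only to show that the prescribed cuts exist. KKT convergence follows with the help of Farkas' lemma. Both guarantees are proved in full under the original hypotheses.
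\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptimal} path parameterization (OPP) asks how fast a robot should traverse each part of a given path in order to minimize a cost within its physical limits \cite{verscheure}. After discretization, this is a deterministic multistage problem with linear dynamics and a scalar control.

Wang et al.\ \cite{wang} solve it by reachability-augmented dual dynamic programming (RDDP), which runs dual dynamic programming (DDP) \cite{pereira} inside backward reachable sets \cite{pham}. Each loop builds a piecewise affine \emph{model} of the cost-to-go at every stage, and then follows these models greedily. Their main theorem states that the optimality gap tends to zero for convex problems \cite[Theorem 2]{wang}. It is also the basis of their Karush-Kuhn-Tucker (KKT) guarantee for non-convex problems \cite[Theorem 3]{wang}.

A proof of these results has to allow for four features of RDDP:
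\begin{enumerate}
\item \textbf{Rebuilt models}: The cuts are recomputed in every loop, so the models need not increase or converge.
\item \textbf{Free sampling}: Past trial states are retained, but other samples may be added or dropped at will.
\item \textbf{Degenerate domains}: Reachable sets may have empty interior, and samples may lie on their boundaries.
\item \textbf{Inexact subproblems}: In the non-convex case, reachable sets are approximated from inside and each inner solve stops after finitely many loops.
\end{enumerate}
This paper gives a short proof that covers all four.

\begin{table*}[!t]
\centering
\caption{Ingredients of convergence proofs for DDP-type methods with nonlinear data.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Proof & Monotone models & Regularity of value functions or Bellman images & Concluding step\\
\midrule
Girardeau et al.\ \cite{glp}, Lan \cite{lan} & Used & Used & Induction over the stages\\
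Akian et al.\ \cite{act} & Used & Used & Analysis of the limiting models\\
Lecl\`ere \cite{leclere} & Used & Not used & Growth of a bounded potential\\
Wang et al.\ \cite{wang} & Not used & Used & Subsequence of trajectories\\
\textbf{This paper} & \textbf{Not used} & \textbf{Not used} & Pigeonhole principle on the models\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Related Works}

\subsubsection{Convergence of DDP}
For linear problems, the classical argument uses the finiteness of the set of possible cuts: the models eventually stop changing, and optimality follows \cite{philpott}. For nonlinear convex problems, most proofs descend from that of Kelley \cite{kelley}. Trial states cluster, and Lipschitz continuity carries the accuracy of a cut from an old state to a nearby new one \cite{glp,lan}.

The proof in \cite{wang} is of this second type, and it is the only earlier proof we know that covers RDDP as stated. Call the optimal value of a stage subproblem, as a function of the state, the \emph{Bellman image} of the next model. That proof first shows by induction that all Bellman images are convex and uniformly Lipschitz \cite[Proposition 1]{wang}. A second induction compares them with the true value functions and yields a certificate \cite[Proposition 2, Theorem 1]{wang}. Finally, the gap is telescoped and estimated along a convergent subsequence of trajectories.

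Two other works are close to ours. Akian, Chancelier, and Tran \cite{act} apply the Arzel\`a--Ascoli theorem to the models and pass to the limit in the Bellman operator. They assume that this operator preserves a class of functions with a common modulus of continuity. Lecl\`ere \cite{leclere} needs Lipschitz continuity of the cuts only, and observes that convexity merely supplies good cuts. He converts each Bellman residual into a permanent gain of a bounded potential, and obtains rates for stochastic problems. Both arguments rely on monotone models, which RDDP does not provide (Example \ref{ex:oscillation}). Methods that discard cuts are analyzed in \cite{guigues,barros}, under different update rules and with Lipschitz cost-to-go functions.

\subsubsection{Sequential convexification}
Replacing a non-convex program by a sequence of convex inner approximations goes back to Marks and Wright \cite{marks}; see \cite{quoc} for difference-of-convex (DC) constraints. The version with conservative reachable sets, including the local exactness condition, is due to \cite{wang}.

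\subsection{Key Ideas and Challenges}

The gap of a loop is the sum of the Bellman residuals along its trial trajectory. The usual way to bound a residual is to look \emph{back} to an earlier sample, at which it vanishes. This changes the state. The admissible controls then change too, and a sensitivity estimate for the stage subproblem is required.

We look \emph{ahead} instead. Every later loop samples the current trial states, so its residuals vanish at exactly those states. The comparison now keeps the state, the admissible controls, and the stage cost fixed, and changes only the model. A minimum moves by no more than its objective does. With $\cV_k^p$ denoting the model at stage $k$ in loop $p$, this gives
\[
\text{gap of loop }p\ \leq\ 2\sum_{k}\|\cV_k^p-\cV_k^r\|_\infty\quad\text{for all }r>p.
\]
RDDP uses cuts of bounded slope, so at any fixed resolution there are only finitely many models. All but finitely many loops are therefore followed by a loop with almost the same models. This is an approximate form of the finiteness argument for linear problems.

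\subsection{Contributions and Comparison with Existing Proofs}

Table \ref{tab:comparison} lists what each argument uses. The contributions are the following.
\begin{enumerate}
\item \textbf{Global optimality from one inequality.} Lemma \ref{lem:two} and a pigeonhole argument prove \cite[Theorems 1 and 2]{wang} without citing any result. The value functions are never introduced, and the Lipschitz estimate for Bellman images drops out of the convergence proof.
\item \textbf{Convergence separated from existence.} Theorem \ref{thm:convex} holds for every run of RDDP, with no regularity assumption on the control bounds. That assumption is needed only to guarantee that a run exists, which we prove by separating two convex sets (Proposition \ref{prop:exist}).
\item \textbf{KKT convergence from Farkas' lemma.} Theorem \ref{thm:kkt} recovers all of \cite[Theorem 3]{wang}. Its proof does not pass through optimality for the limiting convex problem or the multiplier theorem of convex programming.
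\end{enumerate}

Several ingredients are borrowed. The telescoping identity appears in \cite{wang} and in \cite{leclere}, where it is credited to Efroni et al.\ \cite{efroni}. Compactness of the models is used in \cite{act}, and our pigeonhole step is the usual proof of total boundedness in the Arzel\`a--Ascoli theorem. The projection of controls in Proposition \ref{prop:exist} comes from \cite{wang}, as do the feasibility, descent, and local exactness arguments in Theorem \ref{thm:kkt}. What this paper adds is the comparison \eqref{eq:two} and its use in place of both monotonicity and sensitivity analysis.

\section{Problem Formulation and Preliminaries}

Sections \ref{sec:formulation} and \ref{sec:problems} recall the setting of \cite{wang}. Section \ref{sec:bellman} introduces the reachable sets and the Bellman operator.

\subsection{Formulation of OPP}\label{sec:formulation}

For OPP of order $m\geq2$, a trajectory $\by=(\vx_0,\dots,\vx_N,u_0,\dots,u_{N-1})$ consists of states $\vx_k\in\R^{m-1}$ and controls $u_k\in\R$. The discretized problem is
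\begin{equation}\label{eq:opp}
\begin{aligned}
\min_{\by}\quad&J(\by)=\sum_{k=0}^{N-1}L_k(\vx_k,u_k)+\Phi(\vx_N)\\
\text{s.t.}\quad&\vx_{k+1}=\vA_k\vx_k+\vb_ku_k,\quad k<N,\\
&\vf_k(\vx_k)\leq\vzero,\quad\vh_k(\vx_k,u_k)\leq\vzero,\quad k<N,\\
&\vx_0\in\cX_0,\quad\vx_N\in\cX_{\mathrm f}.
\end{aligned}
\end{equation}
The entries of $\vA_k$ and $\vb_k$ play no role here. Write $\cF$ for the feasible set and $J^\star$ for the optimal value. A superscript on a trajectory is inherited by its states and controls, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{as:compact}
The data $L_k,\Phi,\vf_k,\vh_k$ are locally Lipschitz. The boundary sets $\cX_0,\cX_{\mathrm f}$ and the stage sets $\{(\vx,u)\mid\vf_k(\vx)\leq\vzero,\ \vh_k(\vx,u)\leq\vzero\}$ are compact.
\end{assumption}

This assumption is in force throughout. It makes $\cF$ compact, so every feasible problem has an optimal trajectory.

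\subsection{Problem Statement}\label{sec:problems}

\begin{problem}[Convex OPP, COPP]
Minimize \eqref{eq:opp} globally, given that it is feasible and that $L_k,\Phi,\vf_k,\vh_k,\cX_0,\cX_{\mathrm f}$ are convex.
\end{problem}

\begin{definition}
A function is \emph{DC} if it is given as $\varphi=\varphi_1-\varphi_2$ with $\varphi_1,\varphi_2$ convex and continuously differentiable. Its \emph{convexification} at $\by$ is
\[
\overline{\varphi}(\bz;\by)=\varphi_1(\bz)-\varphi_2(\by)-\nabla\varphi_2(\by)^\top(\bz-\by).
\]
\end{definition}

As usual, differentiability refers to an open convex domain containing the points under consideration. The function $\overline{\varphi}$ is jointly continuous. For fixed $\by$, it is a convex majorant of $\varphi$ with the same value and gradient at $\by$.

\begin{problem}[General OPP, GOPP]
Find a KKT point of \eqref{eq:opp}, given that $L_k$, $\Phi$, and the components of $\vf_k,\vh_k$ are DC, and that $\cX_0,\cX_{\mathrm f}$ are described by finitely many DC inequalities and affine equations.
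\end{problem}

For GOPP, collect the constraints as $\mE\by=\mathbf{e}$ and $c_i(\by)\leq0$, $i\in I$. A point $\by\in\cF$ is a \emph{KKT point} if
\[
\nabla J(\by)+\sum_{i:\,c_i(\by)=0}\lambda_i\nabla c_i(\by)+\mE^\top\boldsymbol{\mu}=\vzero
\]
for some $\lambda_i\geq0$ and some $\boldsymbol{\mu}$.

\subsection{Reachable Set and Bellman Operator}\label{sec:bellman}

Put $\cB_N=\cX_{\mathrm f}$. For $k=N-1,\dots,0$, define
\begin{align*}
\Gamma_k&=\{(\vx,u)\mid\vf_k(\vx)\leq\vzero,\ \vh_k(\vx,u)\leq\vzero,\\
&\hspace{5.6em}\vA_k\vx+\vb_ku\in\cB_{k+1}\},\\
\cC_k(\vx)&=\{u\mid(\vx,u)\in\Gamma_k\},\quad
\cB_k=\{\vx\mid\cC_k(\vx)\neq\varnothing\}.
\end{align*}
Here $\cB_k$ is the \emph{backward reachable set} and $\cC_k(\vx)$ is the set of \emph{admissible controls}. Each step intersects a stage set with a linear preimage and then projects. Hence all these sets are compact, and they are convex for COPP. A trajectory obeying the dynamics is feasible exactly when $\vx_0\in\cX_0$ and $u_k\in\cC_k(\vx_k)$ for all $k<N$.

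The Bellman image of a continuous $W:\cB_{k+1}\to\R$ is the bounded function on $\cB_k$ given by
\[
(T_kW)(\vx)=\min_{u\in\cC_k(\vx)}\big[L_k(\vx,u)+W(\vA_k\vx+\vb_ku)\big].
\]
Let $\|\cdot\|_\infty$ be the supremum norm on the relevant reachable set. Since $(T_kW)(\vx)$ and $(T_kW')(\vx)$ are minima over the same set,
\begin{equation}\label{eq:nonexp}
\|T_kW-T_kW'\|_\infty\leq\|W-W'\|_\infty.
\end{equation}

\section{Global Optimality of RDDP for COPP}\label{sec:copp}

Section \ref{sec:process} restates the method of \cite[Section III-A]{wang} for a feasible problem, and Section \ref{sec:guarantee} states its guarantees. The proofs are collected in Appendix \ref{app:proofs}.

\subsection{RDDP Process}\label{sec:process}

Loop $p=0,1,\dots$ has two passes.

\subsubsection{Backward pass}
Set $\cV_N^p=\Phi$. For $k=N-1,\dots,0$, take any nonempty finite sample set $\cS_k^p\subset\cB_k$ that contains the earlier trial states $\vx_k^0,\dots,\vx_k^{p-1}$. Define the model
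\[
\cV_k^p(\vx)=\max_{\vxi\in\cS_k^p}\big[(T_k\cV_{k+1}^p)(\vxi)+\vg_k^p(\vxi)^\top(\vx-\vxi)\big].
\]
Each slope $\vg_k^p(\vxi)$ is a subgradient, which means that the cut in brackets lies below $T_k\cV_{k+1}^p$ on $\cB_k$. The method requires $\|\vg_k^p(\vxi)\|\leq G_k$, with constants $G_k$ that do not depend on the loop or the samples. Let $G=\max_{k<N}G_k$. By construction, for $k<N$,
\begin{gather}
\cV_k^p\leq T_k\cV_{k+1}^p\text{ on }\cB_k,\text{ with equality on }\cS_k^p,\label{eq:valid}\\
\cV_k^p\text{ is $G$-Lipschitz}.\label{eq:lip}
\end{gather}

\subsubsection{Forward pass}
Let $\vx_0^p$ minimize $\cV_0^p$ on $\cB_0\cap\cX_0$. For $k=0,\dots,N-1$, let $u_k^p$ attain the minimum defining $(T_k\cV_{k+1}^p)(\vx_k^p)$, and set $\vx_{k+1}^p=\vA_k\vx_k^p+\vb_ku_k^p$. The resulting \emph{trial trajectory} $\by^p$ is feasible, and
\begin{equation}\label{eq:greedy}
L_k(\vx_k^p,u_k^p)+\cV_{k+1}^p(\vx_{k+1}^p)=(T_k\cV_{k+1}^p)(\vx_k^p).
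\end{equation}

A \emph{run} is an infinite sequence of such loops, with any permitted choice of samples, slopes, and minimizers. The \emph{gap} of $\by\in\cF$ in loop $p$ is
\[
\gap^p(\by)=J(\by)-\cV_0^p(\vx_0).
\]

\begin{example}\label{ex:oscillation}
Take $N=1$, $x_1=x_0+u_0$, $u_0=0$, and $x_0,x_1\in[1,3]$. Let $\cX_0=\{2\}$, $L_0=0$, and $\Phi(x)=|x-2|$. The choices $\cS_0^p=\{2\}$ and $\cV_0^p(x)=(-1)^p(x-2)$ form a run whose models neither increase nor converge.
\end{example}

\subsection{Global Optimality Guarantee}\label{sec:guarantee}

The following lemma contains the optimality certificate and the comparison with a later loop.

\begin{lemma}\label{lem:two}
Let $\by^\star$ be optimal for \eqref{eq:opp}. In any run, and for all $r>p\geq0$,
\begin{gather}
\cV_0^p(\vx_0^p)\leq\cV_0^p(\vx_0^\star)\leq J^\star\leq J(\by^p),\label{eq:chain}\\
\gap^p(\by^p)\leq2\sum_{k=0}^{N-1}\|\cV_k^p-\cV_k^r\|_\infty.\label{eq:two}
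\end{gather}
\end{lemma}

The two ends of \eqref{eq:chain} differ by $\gap^p(\by^p)$. In particular, $0\leq J(\by^p)-J^\star\leq\gap^p(\by^p)$, which is \cite[Theorem 1]{wang}. The next statement contains the main theorem, \cite[Theorem 2]{wang}.

\begin{theorem}\label{thm:convex}
Let \eqref{eq:opp} be a COPP or, more generally, any feasible problem satisfying Assumption \ref{as:compact}. In every run of RDDP, as $p\to\infty$,
\[
\gap^p(\by^p)\to0\quad\text{and}\quad J(\by^p)\to J^\star.
\]
In addition, $\gap^p(\by^\star)\to0$ for every optimal trajectory $\by^\star$.
\end{theorem}

Whether the backward pass can always find slopes of the required size is a separate question. This is where convexity and the second assumption of \cite{wang} enter.

\begin{assumption}\label{as:control}
For each $k<N$, the endpoints of the interval $\cC_k(\vx)$ are locally Lipschitz functions of $\vx$ on all of $\cB_k$.
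\end{assumption}

\begin{proposition}\label{prop:exist}
For a COPP satisfying Assumption \ref{as:control}, there are constants $G_k$, determined by the problem data, with which the backward pass can be completed for any sample sets. Hence runs exist.
\end{proposition}

\begin{remark}
The proof of Theorem \ref{thm:convex} does not use Proposition \ref{prop:exist}. Property \eqref{eq:lip} concerns only a maximum of affine functions, and is read off from the rules of the method. Nothing is asked of $T_k\cV_{k+1}^p$ as a function of the state, not even continuity. The same proof therefore applies to vector controls, continuous nonlinear dynamics, and any models satisfying \eqref{eq:valid} and \eqref{eq:lip}.
\end{remark}

\section{KKT Convergence of RDDP for GOPP}

For non-convex problems, the process of Section \ref{sec:copp} becomes the inner solver of a DC iteration. Section \ref{sec:dc} restates this iteration from \cite[Section IV]{wang}, and Section \ref{sec:kkt} gives its guarantees.

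\subsection{RDDP Process with Inexact Convexification}\label{sec:dc}

Let $\cP_{\mathrm e}(\by)$ be the problem of minimizing $\overline J(\bz;\by)$ over
\[
\cF_{\mathrm e}(\by)=\{\bz\mid\mE\bz=\mathbf{e},\ \overline c_i(\bz;\by)\leq0\text{ for all }i\in I\}.
\]
Then $\cF_{\mathrm e}(\by)\subset\cF$, and $\by\in\cF_{\mathrm e}(\by)$ whenever $\by\in\cF$.

Fix tolerances $\varepsilon_q>0$ and an initial reference $\by^{(0)}$, which may be infeasible. Iteration $q$ forms a \emph{conservative problem} $\cP_{\mathrm c}^{(q)}$ by adding state constraints at stages $k<N$ to $\cP_{\mathrm e}(\by^{(q)})$. Denote the reachable sets of these two problems by $\cB_{\mathrm ck}^{(q)}$ and $\cB_{\mathrm ek}^{(q)}$, respectively. They coincide for $k=N$, and the feasible set of $\cP_{\mathrm c}^{(q)}$ is
\begin{equation}\label{eq:Fc}
\cF_{\mathrm c}^{(q)}=\big\{\by\in\cF_{\mathrm e}(\by^{(q)})\mid\vx_k\in\cB_{\mathrm ck}^{(q)}\text{ for all }k<N\big\}.
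\end{equation}
The added constraints must retain the reference:
\begin{equation}\label{eq:retain}
\vx_k^{(q)}\in\cB_{\mathrm ck}^{(q)}\quad\text{for all }q\geq1,\ k<N.
\end{equation}

RDDP is then run on $\cP_{\mathrm c}^{(q)}$. The \emph{candidate} $\bz$ of loop $p$ is its trial trajectory, with one exception: if $q\geq1$ and $\by^{(q)}$ is already optimal for $\cP_{\mathrm c}^{(q)}$, the candidate is $\by^{(q)}$. The candidate is accepted as $\by^{(q+1)}$ once
\begin{subequations}\label{eq:accept}
\begin{align}
\gap^p(\bz)&\leq\varepsilon_q,\label{eq:accept_gap}\\
\overline J(\bz;\by^{(q)})&\leq J(\by^{(q)})\quad\text{if }q\geq1,\label{eq:accept_descent}
\end{align}
\end{subequations}
where the gap is that of $\cP_{\mathrm c}^{(q)}$.

\subsection{Feasibility and KKT Convergence Guarantees}\label{sec:kkt}

The two conditions below are \cite[Definitions 4 and 5]{wang}. Call an inequality \emph{fixed} if $\overline c_i(\cdot\,;\by)$ is affine and does not depend on $\by$.

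\begin{definition}
$\cP_{\mathrm e}(\by)$ satisfies the \emph{refined Slater condition} if some $\widehat{\by}\in\cF_{\mathrm e}(\by)$ has $\overline c_i(\widehat{\by};\by)<0$ for every inequality that is not fixed.
\end{definition}

\begin{definition}
Let $\widehat{\cB}_{\mathrm ek}^{(q)}$ consist of the states in $\cB_{\mathrm ek}^{(q)}$ that can be moved into $\cB_{\mathrm c,k+1}^{(q)}$ by a control satisfying the convexified constraint $\overline{\vh}_k\leq\vzero$. \emph{Local exactness} holds if there is $\delta>0$ such that, for all $q\geq1$ and $k<N$, the sets $\cB_{\mathrm ck}^{(q)}$ and $\widehat{\cB}_{\mathrm ek}^{(q)}$ agree inside the ball of radius $\delta$ about $\vx_k^{(q)}$.
\end{definition}

\begin{theorem}\label{thm:kkt}
Consider a GOPP. Suppose that every $\cP_{\mathrm c}^{(q)}$ has convex data satisfying Assumptions \ref{as:compact} and \ref{as:control}, that $\cF_{\mathrm c}^{(0)}\neq\varnothing$, and that \eqref{eq:retain} holds.
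\begin{enumerate}
\item Every $\cP_{\mathrm c}^{(q)}$ is feasible, and finitely many loops produce $\by^{(q+1)}\in\cF_{\mathrm c}^{(q)}\subset\cF$ satisfying \eqref{eq:accept}.
\item $J(\by^{(q+1)})\leq J(\by^{(q)})$ for all $q\geq1$.
\item The sequence $(\by^{(q)})$ has accumulation points. If $\varepsilon_q\to0$ and local exactness holds, then each accumulation point $\by^\star$ for which $\cP_{\mathrm e}(\by^\star)$ satisfies the refined Slater condition is a KKT point of \eqref{eq:opp}.
\end{enumerate}
\end{theorem}

\begin{remark}
Algorithm 1 of \cite{wang} returns the cheapest trial trajectory found so far. Replacing an accepted trial trajectory by a cheaper one preserves \eqref{eq:accept}, because $\vx_0^p$ minimizes $\cV_0^p$. It also preserves $\varepsilon_q$-optimality in the subproblem, so the proof covers this convention too.
\end{remark}

\section{Conclusion}

RDDP converges because every later loop has zero Bellman residual on the current trajectory, and because models of bounded slope must nearly repeat. These two facts give global optimality without value functions, sensitivity estimates, or monotone models. They also give finite termination of the inner solves, on which the KKT guarantee depends. Like the theorems it reproves, the argument is qualitative. For iteration bounds with monotone models, see \cite{lan,leclere}.

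\appendices

\section{Proofs of Theorems and Propositions}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Since $\cV_N^p=\Phi$, every $\by\in\cF$ satisfies
\[
\gap^p(\by)=\sum_{k=0}^{N-1}\big[L_k(\vx_k,u_k)+\cV_{k+1}^p(\vx_{k+1})-\cV_k^p(\vx_k)\big].
\]
Each summand is nonnegative by \eqref{eq:valid}. Taking $\by=\by^\star$ gives the middle inequality of \eqref{eq:chain}. The other two hold by the choice of $\vx_0^p$ and the feasibility of $\by^p$.

For $\by=\by^p$, the $k$-th summand is $(T_k\cV_{k+1}^p-\cV_k^p)(\vx_k^p)$ by \eqref{eq:greedy}. Since $\vx_k^p\in\cS_k^r$, \eqref{eq:valid} gives $(T_k\cV_{k+1}^r-\cV_k^r)(\vx_k^p)=0$. Subtracting this and using \eqref{eq:nonexp} bounds the summand by
\[
\|\cV_{k+1}^p-\cV_{k+1}^r\|_\infty+\|\cV_k^p-\cV_k^r\|_\infty.
\]
Summing over $k$ gives \eqref{eq:two}, because $\cV_N^p=\cV_N^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
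The model $\cV_k^p$ is $G$-Lipschitz and equals $T_k\cV_{k+1}^p$ at a sample, so
\[
\|\cV_k^p\|_\infty\leq\max_{\Gamma_k}|L_k|+\|\cV_{k+1}^p\|_\infty+G\operatorname{diam}\cB_k.
\]
As $\cV_N^p=\Phi$, the models are bounded uniformly in $p$.

Fix $\eta>0$. For each $k<N$, choose a finite set $Z_k\subset\cB_k$ such that every point of $\cB_k$ is within $\eta$ of $Z_k$. Label loop $p$ by the list of integers $\lfloor\cV_k^p(\vx)/\eta\rfloor$, for $k<N$ and $\vx\in Z_k$. There are finitely many labels, so all but finitely many loops $p$ share their label with some loop $r>p$. For such a pair, \eqref{eq:lip} gives $\|\cV_k^p-\cV_k^r\|_\infty\leq(2G+1)\eta$, and \eqref{eq:two} gives
\[
\gap^p(\by^p)\leq2N(2G+1)\eta.
\]
Since $\eta$ is arbitrary, the difference between the two ends of \eqref{eq:chain} tends to zero. This proves all three limits.
\end{proof}

The remaining proofs use two textbook facts \cite[Sections 11 and 22]{rockafellar}.
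\begin{itemize}
\item \emph{Separation}: Two disjoint nonempty convex sets in $\R^n$ lie in opposite closed half-spaces of some hyperplane.
\item \emph{Farkas' lemma}: Suppose that $\mathbf{a}_0^\top\bd\geq0$ whenever $\mE\bd=\vzero$ and $\mathbf{a}_i^\top\bd\leq0$ for $i=1,\dots,l$. Then $\mathbf{a}_0+\sum_{i=1}^l\lambda_i\mathbf{a}_i+\mE^\top\boldsymbol{\mu}=\vzero$ for some $\lambda_i\geq0$ and some $\boldsymbol{\mu}$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
A locally Lipschitz function on a compact set is Lipschitz. Let $G_N$ be a Lipschitz constant of $\Phi$ on $\cB_N$, and suppose that $\cV_{k+1}^p$ is convex and $G_{k+1}$-Lipschitz. Then
\[
Q(\vx,u)=L_k(\vx,u)+\cV_{k+1}^p(\vA_k\vx+\vb_ku)
\]
is convex and $K$-Lipschitz on $\Gamma_k$, where $K$ depends only on $G_{k+1}$ and the data. Let $\kappa$ be a Lipschitz constant for both endpoints of $\cC_k$, and put $G_k=K(1+\kappa)$.

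Fix $\vxi\in\cB_k$ and let $\theta=(T_k\cV_{k+1}^p)(\vxi)$. For $(\vx,u)\in\Gamma_k$, the point $u'$ of $\cC_k(\vxi)$ nearest to $u$ satisfies $|u-u'|\leq\kappa\|\vx-\vxi\|$ and $Q(\vxi,u')\geq\theta$. Hence $Q(\vx,u)\geq\theta-G_k\|\vx-\vxi\|$, so the convex sets
\begin{gather*}
\{(\vx,t)\mid t\geq Q(\vx,u)\text{ for some }u\in\cC_k(\vx)\},\\
\{(\vx,t)\mid t<\theta-G_k\|\vx-\vxi\|\}
\end{gather*}
are disjoint. The second is a cone whose apex $(\vxi,\theta)$ belongs to the first, so a separating hyperplane passes through this apex. The hyperplane is not vertical, since the cone projects onto all of $\R^{m-1}$. It is thus the graph of a function $\theta+\vg^\top(\vx-\vxi)$. It lies above the cone, so $\|\vg\|\leq G_k$. It lies below the first set, so $\vg$ is a subgradient at $\vxi$.

Any model built from such slopes is convex and $G_k$-Lipschitz, which completes the induction. The forward pass minimizes continuous functions over nonempty compact sets, so it can always be completed as well.
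\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kkt}]
\emph{1)} We use induction on $q$. The problem $\cP_{\mathrm c}^{(0)}$ is feasible by hypothesis. For $q\geq1$, the previous step gives $\by^{(q)}\in\cF$, so $\by^{(q)}\in\cF_{\mathrm c}^{(q)}$ by \eqref{eq:Fc} and \eqref{eq:retain}. RDDP can therefore be run by Proposition \ref{prop:exist}. By Theorem \ref{thm:convex}, the gap of the candidate tends to zero and its cost tends to the optimal value of $\cP_{\mathrm c}^{(q)}$. For $q\geq1$, either this value is strictly below $\overline J(\by^{(q)};\by^{(q)})=J(\by^{(q)})$, or the candidate is $\by^{(q)}$ itself. In all cases \eqref{eq:accept} eventually holds.

\emph{2)} Majorization and \eqref{eq:accept_descent} give
\[
J(\by^{(q+1)})\leq\overline J(\by^{(q+1)};\by^{(q)})\leq J(\by^{(q)}).
\]

\emph{3)} Accumulation points exist and are feasible because $\cF$ is compact. Let $\by^{(q_j)}\to\by^\star$. Part 2 shows that $J(\by^\star)\leq J(\by^{(q+1)})$ for all $q$. The point $\by^{(q+1)}$ is $\varepsilon_q$-optimal for $\cP_{\mathrm c}^{(q)}$: it is either optimal or certified by \eqref{eq:chain} and \eqref{eq:accept_gap}. By majorization,
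\begin{equation}\label{eq:test}
J(\by^\star)\leq\overline J(\bz;\by^{(q)})+\varepsilon_q\quad\text{for all }\bz\in\cF_{\mathrm c}^{(q)}.
\end{equation}

Let $\bd$ satisfy $\mE\bd=\vzero$ and $\nabla c_i(\by^\star)^\top\bd\leq0$ for every $i$ active at $\by^\star$. By Farkas' lemma, it suffices to show that $\nabla J(\by^\star)^\top\bd\geq0$. Take the Slater point $\widehat{\by}$ and $\eta>0$, and set $\bv=\bd+\eta(\widehat{\by}-\by^\star)$. For active $i$, convexity of $\overline c_i(\cdot\,;\by^\star)$ gives
\[
\nabla c_i(\by^\star)^\top\bv\leq\eta\,\overline c_i(\widehat{\by};\by^\star)\leq0,
\]
and the last inequality is strict unless constraint $i$ is fixed. Thus, for every small $t>0$, the point $\bz=\by^\star+t\bv$ lies in $\cF_{\mathrm e}(\by^\star)$, satisfies all its non-fixed inequalities strictly, and has $\|\bz-\by^\star\|<\delta$.

Fix such a $t$. By continuity, $\bz\in\cF_{\mathrm e}(\by^{(q)})$ and $\|\bz-\by^{(q)}\|<\delta$ for $q=q_j$ with $j$ large. The last state of $\bz$ then lies in $\cB_{\mathrm cN}^{(q)}$. If its state at stage $k+1$ lies in $\cB_{\mathrm c,k+1}^{(q)}$, then its state at stage $k$ lies in $\widehat{\cB}_{\mathrm ek}^{(q)}$, and hence in $\cB_{\mathrm ck}^{(q)}$ by local exactness. So $\bz\in\cF_{\mathrm c}^{(q)}$ by \eqref{eq:Fc}. Letting $j\to\infty$ in \eqref{eq:test} yields
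\[
J(\by^\star)\leq\overline J(\by^\star+t\bv;\by^\star)\quad\text{for all small }t>0.
\]
Equality holds at $t=0$, so $\nabla J(\by^\star)^\top\bv\geq0$. Letting $\eta\downarrow0$ gives $\nabla J(\by^\star)^\top\bd\geq0$.
\end{proof}

\end{document}
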